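\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}

\begin{document}

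\title[A short proof of posterior consistency]{A Short Proof of Bayesian Posterior Consistency on Stochastic Processes and Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Su and Mukherjee on the partition function of an exponentially continuous family of stationary processes. The theorem and the resulting posterior consistency follow from one lemma: the normalized log partition functions converge uniformly in the parameter. For hypermixing processes, we identify the limit as the minimum of an expected loss plus a relative entropy rate, using two elementary inequalities and the classical ergodic theorems. No large deviation principle is needed. We also show that the sufficient condition for exponential continuity proposed by Su and Mukherjee is too weak, and we replace it by one that covers diffusions with bounded log-Sobolev constants and Gibbs processes.
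\end{abstract}

\maketitle

\section{Introduction}

In this paper, we revisit the results of Su and Mukherjee \cite{SM} on generalized Bayesian inference from dependent data. One observes an orbit of an ergodic system and compares it, through a loss function, with stationary models $\mu_\theta$. This gives each parameter a weight $\Z_t^\theta$ at time $t$. The main theorem of \cite{SM} concerns exponentially continuous families of models. It says that the integral of these weights against a prior behaves like $\exp(-t\min V)$, where $V$ is continuous and the minimum is taken over the support of the prior. The posterior therefore concentrates near the minimizers of $V$. Most of the work in \cite{SM} goes into computing $V$ for hypermixing processes.

We simplify both parts. The original proof of the main theorem and its corollary uses separate arguments for the continuity of $V$, the lower bound, the upper bound and the concentration of the posterior. We obtain all four from the uniform convergence of $-t^{-1}\log\Z_t^\theta$, which does not involve the prior. As a result, one null set serves for all priors.

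The original computation of $V$ uses the large deviation principle of Chiyonobu and Kusuoka \cite{CK}, exponential tightness, Varadhan's lemma, the affinity of the entropy rate, the ergodic decomposition and a new extension of the subadditive ergodic theorem. We use none of these. One inequality compares the log partition function with an exactly subadditive sequence. A second bounds the entropy of a time-averaged measure, and it yields both the existence of the entropy rate and the upper bound.

Two claims of \cite{SM} need correction. Its main theorem holds under its standing assumption on the loss, and indeed for every loss bounded below. However, the remark that no assumption on the loss is needed depends on how the null sets are quantified (Remark \ref{rem:scope}). Also, a regular family of hypermixing processes need not be exponentially continuous, contrary to \cite[Proposition 5.13]{SM}. Theorem \ref{thm:cont} is a substitute.

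\subsection{Connections to previous work}

The framework comes from McGoff, Mukherjee and Nobel \cite{MMN}, who treated Gibbs processes. Exponential continuity, and the covering argument that goes with it, are due to Dinwoodie and Zabell \cite{DZ}. That continuous convergence on a compact space is uniform is classical, as is the passage from uniform convergence to consistency; compare Miller \cite[Theorem 3]{Mi}, and see Mildner \cite{Mil} for criteria on general parameter spaces. The additional point here is that ergodicity makes the cover independent of the observation.

Lopes, Lopes and Varandas \cite{LLV} apply Kingman's theorem to posterior convergence for almost additive losses. Raqu\'epas \cite{Ra} proves a version of Kingman's theorem with gaps and additive errors. We need only the classical version, because our sequence is asymptotically subadditive in the sense of Feng and Huang \cite{FH}.

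Our upper bound averages a tilted measure along the dynamics, as in Misiurewicz's proof of the variational principle \cite{Mis} and the weak convergence method of Dupuis and Ellis \cite{DE}. Lemma \ref{lem:entropy} is an entropy form of \cite[Lemma 5.4.13]{DS}, an estimate also adapted in \cite{SM}; the gain comes from applying it to measures that are not invariant. Proposition \ref{prop:markov} is the known passage from hypercontractivity to hypermixing \cite{DS}, which we also run with the inequalities reversed.

\subsection{Overview}

Section \ref{sec:setting} contains the setting and the statements. Section \ref{sec:main} proves the main theorem and is independent of what follows it. Sections \ref{sec:hyper} and \ref{sec:gibbs} treat hypermixing and Gibbs processes, and Section \ref{sec:discussion} is a discussion. Appendix \ref{app:background} states the classical facts (A1)--(A6) that we use. Appendix \ref{app:counter} gives two counterexamples.

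\section{The setting}\label{sec:setting}

Time is $\T=\N$ or $\T=[0,\infty)$. When $\T=\N$, the symbol $\int_a^b ds$ means the sum over the integers in $[a,b)$.

\subsection{Observed system}

Let $(\Psi^t)_{t\in\T}$ be a semigroup of Borel maps of a Polish space $\cY$, jointly continuous if $\T=[0,\infty)$. Let $\nu$ be an ergodic invariant probability measure. ``Almost every'' refers to $\nu$.

\subsection{Parameterized model processes}

Let $\cS$ be a Polish space. Let $\cX=C(\T,\cS)$ carry the topology of locally uniform convergence, a compatible metric $d_\cX$ and the shifts $\Phi^t$. The models are shift-invariant probability measures $\mu_\theta$ on $\cX$, depending measurably on a point $\theta$ of a compact metric space $(\Theta,d_\Theta)$.

Let $\F_I$ be the $\sigma$-algebra generated by the coordinates in an interval $I$. Let $\tF_r$ be the product of $\F_{[0,r]}$ with the Borel $\sigma$-algebra of $\cY$. A function on $\cX\times\cY$ is \emph{local} if it is $\tF_r$-measurable for some $r\in\T$. We write $T^s=\Phi^s\times\Psi^s$ and $f^t=\int_0^t f\circ T^s\,ds$, and $\|f\|$ is the supremum norm.

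\subsection{Posterior inference}

A loss is a real Borel function $L_\theta(x,y)$ on $\Theta\times\cX\times\cY$ for which the time integrals $L_\theta^t$ exist. For a Borel probability measure $\pi$ on $\Theta$, put
\[
\Z_t^\theta(y)=\int e^{-L_\theta^t(x,y)}\,d\mu_\theta(x),\qquad
\Z_t^\pi(y)=\int\Z_t^\theta(y)\,d\pi(\theta),
\]
and let $V_t(\theta,y)=-t^{-1}\log\Z_t^\theta(y)$. A fully supported prior $\pi_0$ has the posterior
\[
\pi_t(E\mid y)=\frac1{\Z_t^{\pi_0}(y)}\int_E\Z_t^\theta(y)\,d\pi_0(\theta).
\]

\begin{definition}[{\cite[Definition 3.5]{SM}}]\label{def:expcont}
The family $\{\mu_\theta\}$ is \emph{exponentially continuous} with respect to $L$ if for each $\theta$ there are a number $V(\theta)\in\R$ and a set $\cY_\theta$ of full measure such that
\begin{equation}\label{eq:expcont}
V_t(\theta_t,y)\longrightarrow V(\theta)\qquad\text{whenever $y\in\cY_\theta$ and $\theta_t\to\theta$.}
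\end{equation}
\end{definition}

The standing assumption of \cite{SM} on the loss is the following. We impose it only where we say so.

\begin{assumption}[{\cite[Assumption 3.1]{SM}}]\label{ass:loss}
Each $L_\theta$ is bounded, continuous and local. Moreover,
\[
|L_\theta(x,y)-L_{\theta'}(x',y)|\le\omega(d_\Theta(\theta,\theta'))+\omega(d_\cX(x,x'))
\]
for a function $\omega\ge0$ with $\lim_{u\downarrow0}\omega(u)=\omega(0)=0$.
\end{assumption}

\subsection{Main results}

We first state Theorem 2.1 and Corollary 2.1.1 of \cite{SM}, with slightly stronger conclusions.

\begin{theorem}\label{thm:main}
Let $\{\mu_\theta\}$ be exponentially continuous with respect to $L$. Suppose that either
\begin{enumerate}
\item[(a)] $\inf_{\theta,x}L_\theta^s(x,y)>-\infty$ for all $s$ and $y$, or
\item[(b)] the sets $\cY_\theta$ can be chosen independently of $\theta$.
\end{enumerate}
Then $V$ is continuous. For almost every $y$, simultaneously for all Borel probability measures $\pi$ on $\Theta$,
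\[
\lim_{t\to\infty}-\frac1t\log\Z_t^\pi(y)=\min_{\theta\in\operatorname{supp}\pi}V(\theta).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
For the same $y$ and every open set $U$ containing the minimizers of $V$, the mass $\pi_t(\Theta\setminus U\mid y)$ tends to zero exponentially fast.
\end{corollary}

\begin{remark}\label{rem:scope}
Since $\Theta$ is compact, Assumption \ref{ass:loss} makes $L$ bounded, so it implies (a). Case (a) also contains every nonnegative loss, with no continuity or locality. Case (b) allows an arbitrary loss. The remaining reading of \cite[Theorem 2.1]{SM}, with an arbitrary loss and null sets depending on $\theta$, is false by Example \ref{ex:null}.
\end{remark}

To compute $V$, we use a mixing condition. For an invariant probability measure $\mu$ on $\cX$, write $\Lambda(g)=\log\int e^g\,d\mu$. Call $g_1,\dots,g_n$ \emph{$\ell$-separated} if $g_k$ is $\F_{I_k}$-measurable for intervals $I_k$ at mutual distance at least $\ell$.

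\begin{definition}
The measure $\mu$ satisfies (H), respectively (R), if for every $\alpha>1$ there are an integer $\ell\ge1$ and a constant $c\ge0$ such that, for all $n$ and all bounded $\ell$-separated $g_1,\dots,g_n$,
\begin{align}
\alpha\,\Lambda\Big(\alpha^{-1}\sum_k g_k\Big)&\le\sum_k\big(\Lambda(g_k)+c\big),\tag{H}\\
\alpha^{-1}\Lambda\Big(\alpha\sum_k g_k\Big)&\ge\sum_k\big(\Lambda(g_k)-c\big).\tag{R}
\end{align}
\end{definition}

The first of the two conditions defining a hypermixing process \cite{CK} is that, for large $\ell$ and all $\ell$-separated $F_1,\dots,F_n$,
\begin{equation}
\|F_1\cdots F_n\|_{L^1(\mu)}\le\prod_k\|F_k\|_{L^{\alpha(\ell)}(\mu)},\qquad\text{where }\alpha(\ell)\downarrow1.\tag{H-1}
\end{equation}
Taking $F_k=e^{g_k/\alpha}$ shows that every hypermixing process satisfies (H) with $c=0$.

Let $\J$ be the set of $T$-invariant probability measures on $\cX\times\cY$ with $\cY$-marginal $\nu$, and let $K$ denote relative entropy. The next theorem contains the variational formula of \cite[Sections 5.3--5.6]{SM}.

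\begin{theorem}\label{thm:var}
Suppose that $\mu$ satisfies \textup{(H)}. For every $\lambda\in\J$, the limit
\[
h(\lambda\,\|\,\mu\otimes\nu)=\lim_{t\to\infty}\frac1tK\big(\lambda|_{\tF_t}\,\|\,(\mu\otimes\nu)|_{\tF_t}\big)
\]
exists in $[0,\infty]$. For every $f\in C_b(\cX\times\cY)$ and almost every $y$,
\[
\lim_{t\to\infty}\frac1t\log\int e^{f^t(x,y)}\,d\mu(x)
=\max_{\lambda\in\J}\Big\{\int f\,d\lambda-h(\lambda\,\|\,\mu\otimes\nu)\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:cont}
Let $L$ satisfy Assumption \ref{ass:loss}, and let $\theta\mapsto\mu_\theta$ be weakly continuous. Suppose that the $\mu_\theta$ satisfy \textup{(H)} and \textup{(R)} with $\ell$ and $c$ independent of $\theta$. Then the family is exponentially continuous, and Theorem \ref{thm:main} and its corollary hold with
\[
V(\theta)=\min_{\lambda\in\J}\Big\{\int L_\theta\,d\lambda+h(\lambda\,\|\,\mu_\theta\otimes\nu)\Big\}.
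\]
\end{theorem}

\section{A uniform convergence framework for posterior consistency}\label{sec:main}

\begin{lemma}\label{lem:uniform}
Under the hypotheses of Theorem \ref{thm:main}, the function $V$ is continuous, and $\sup_\theta|V_t(\theta,y)-V(\theta)|\to0$ for almost every $y$.
\end{lemma}

\begin{proof}
For an open ball $B\subset\Theta$, consider the envelopes
\[
\lV_B(y)=\liminf_{t\to\infty}\inf_{\theta\in B}V_t(\theta,y),\qquad
\uV_B(y)=\limsup_{t\to\infty}\sup_{\theta\in B}V_t(\theta,y),
\]
which are $\nu$-measurable by (A1). In case (a), the identity $L_\theta^{t+s}=L_\theta^s+L_\theta^t\circ T^s$ and the invariance of $\mu_\theta$ give
\[
(t+s)V_{t+s}(\theta,y)\ge tV_t(\theta,\Psi^sy)+\inf_{\theta',x}L_{\theta'}^s(x,y).
\]
So neither envelope increases along an orbit. By (A2), they are almost everywhere equal to constants $\lV_B,\uV_B\in[-\infty,\infty]$. In case (b), fix $y$ in the common set $\cY_\theta$, and let $\lV_B,\uV_B$ be the values at this $y$.

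In both cases, $\lV_B\le V(\theta)\le\uV_B$ for $\theta\in B$, and both bounds tend to $V(\theta)$ along the balls $B(\theta,1/m)$. To see this, evaluate the countably many envelopes involved at one point $y\in\cY_\theta$ where they take the values above. The inequalities follow from \eqref{eq:expcont} with $\theta_t=\theta$. If the convergence failed, there would be times $t_m\uparrow\infty$ and points $\theta_{t_m}\in B(\theta,1/m)$ with $V_{t_m}(\theta_{t_m},y)$ bounded away from $V(\theta)$. Setting $\theta_t=\theta$ at all other times would contradict \eqref{eq:expcont}.

Given $\epsilon>0$, we can therefore cover $\Theta$ by finitely many balls with $\uV_B-\lV_B<\epsilon$. On each ball, $V$ oscillates by less than $\epsilon$. Moreover,
\[
\limsup_{t\to\infty}\sup_\theta|V_t(\theta,y)-V(\theta)|\le\epsilon
\]
for almost every $y$ in case (a), and for the fixed $y$ in case (b). Let $\epsilon\to0$ along a sequence.
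\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}]
Take $y$ as in Lemma \ref{lem:uniform}, so that $\Z_t^\theta(y)=e^{-tV(\theta)+o(t)}$ uniformly in $\theta$. Since $V$ is continuous, for every $\pi$ we have
\[
\Z_t^\pi(y)^{1/t}=e^{o(1)}\,\|e^{-V}\|_{L^t(\pi)}\longrightarrow\|e^{-V}\|_{L^\infty(\pi)}=\exp\Big(-\min_{\operatorname{supp}\pi}V\Big).
\]
If $U\ne\Theta$, it follows that $\pi_t(\Theta\setminus U\mid y)\le e^{-t\delta+o(t)}$, where $\delta=\min_{\Theta\setminus U}V-\min_\Theta V>0$.
\end{proof}

\section{Example: hypermixing processes}\label{sec:hyper}

In this section $\mu$ satisfies (H), and $\ell,c$ are the constants associated with a given $\alpha>1$. For a bounded function $f$ on $\cX\times\cY$, we write $\Lambda_t(y)=\Lambda(f^t(\cdot,y))$. Sections \ref{sec:pressure}--\ref{sec:lower} prove Theorem \ref{thm:var}.

\subsection{The pressure functional}\label{sec:pressure}

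\begin{lemma}\label{lem:blocks}
Let $f$ be $\tF_r$-measurable with $\|f\|\le M$, and put $C=c+2(r+\ell)M$. For every $y$ and every partition $0=t_0<\dots<t_n=t$,
\[
\Lambda_t(y)-\sum_{k=1}^n\Lambda_{t_k-t_{k-1}}(\Psi^{t_{k-1}}y)\le Cn+2(\alpha-1)Mt.
\]
If \textup{(R)} holds with the same constants, the bound holds for the absolute value of the left side.
\end{lemma}

\begin{proof}
Let $g_k(x)$ be the integral of $f(T^s(x,y))$ over $t_{k-1}\le s<t_k-r-\ell$, which is zero if this range is empty. The $g_k$ are $\ell$-separated. Put $G=\sum_kg_k$. Since $\Lambda$ is $1$-Lipschitz for the supremum norm and $\mu$ is invariant,
\[
|\Lambda_t(y)-\Lambda(G)|\le n(r+\ell)M,\qquad
|\Lambda_{t_k-t_{k-1}}(\Psi^{t_{k-1}}y)-\Lambda(g_k)|\le(r+\ell)M.
\]
For $a=\alpha^{\pm1}$, the Lipschitz property also gives
\[
|a^{-1}\Lambda(aG)-\Lambda(G)|\le|a^{-1}-1|\,\|aG\|+|a-1|\,\|G\|\le2(\alpha-1)Mt.
\]
Substitute these three estimates in (H), or in (R).
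\end{proof}

\begin{proposition}\label{prop:pressure}
If $f$ is bounded and local, then $\Lambda_t/t$ converges almost everywhere and in $L^1(\nu)$ to a constant $p(f)$.
\end{proposition}

\begin{proof}
For an integer $m\ge1$, let
\[
S_m(y)=\min\sum_{k=1}^n\big(\Lambda_{t_k-t_{k-1}}(\Psi^{t_{k-1}}y)+C\big),
\]
where the minimum is over all $n$ and all integers $0=t_0<\dots<t_n=m$. Concatenating partitions shows that $S_{m+m'}\le S_m+S_{m'}\circ\Psi^m$. By Kingman's theorem (A2), $S_m/m$ converges almost everywhere. Lemma \ref{lem:blocks} and the trivial partition give
\[
\Lambda_m-2(\alpha-1)Mm\le S_m\le\Lambda_m+C.
\]
So the upper and lower limits of $\Lambda_m/m$ differ by at most $2(\alpha-1)M$ almost everywhere. Letting $\alpha\downarrow1$ shows that they agree. Since $|\Lambda_t-\Lambda_{\lfloor t\rfloor}|\le M$, the limit exists along $\T$. It is invariant because $|\Lambda_{t+s}-\Lambda_t\circ\Psi^s|\le sM$, and hence constant. Finally, $|\Lambda_t/t|\le M$ gives convergence in $L^1(\nu)$.
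\end{proof}

\subsection{The relative entropy rate}

For any probability measure $Q$ on $\cX\times\cY$, with $\cY$-marginal $Q_\cY$, put
\[
K_r(Q)=K\big(Q|_{\tF_r}\,\|\,(\mu\otimes Q_\cY)|_{\tF_r}\big).
\]
Call a bounded $\tF_r$-measurable function $g$ \emph{$r$-admissible} if $\Lambda(g(\cdot,y))\le0$ for every $y$. Then
\begin{equation}\label{eq:dv}
K_r(Q)=\sup\Big\{\int g\,dQ:\ g\text{ is $r$-admissible}\Big\}.
\end{equation}
Indeed, ``$\ge$'' is immediate from the Donsker--Varadhan formula (A3). Conversely, if $g$ is bounded and $\tF_r$-measurable, then $\tilde g(x,y)=g(x,y)-\Lambda(g(\cdot,y))$ is $r$-admissible. Jensen's inequality gives
\[
\int\tilde g\,dQ\ge\int g\,dQ-\log\int e^g\,d(\mu\otimes Q_\cY),
\]
and (A3) yields ``$\le$''. If $g$ is continuous, so is $\tilde g$. Thus continuous functions suffice in \eqref{eq:dv}, and $K_r$ is weakly lower semicontinuous.

\begin{lemma}\label{lem:entropy}
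For every probability measure $Q$ on $\cX\times\cY$ and all $r,t\in\T$ with $t>0$,
\[
K_r\Big(\frac1t\int_0^tT^s_*Q\,ds\Big)\le\alpha(r+\ell)\,\frac{K_{t+r}(Q)}t+c.
\]
\end{lemma}

\begin{proof}
Let $g$ be $r$-admissible. For $u\in\T$ with $u<r+\ell$, put
\[
G_u=\alpha^{-1}\sum_{s\in(u+(r+\ell)\N)\cap[0,t)}(g\circ T^s-c).
\]
For fixed $y$, the summands are $\ell$-separated, and each has $\Lambda\le-c$ because $\mu$ is invariant. By (H), the function $G_u$ is $(t+r)$-admissible. Hence $\int G_u\,dQ\le K_{t+r}(Q)$. Integrating over $u$ gives
\[
\alpha^{-1}\Big(\int g^t\,dQ-ct\Big)\le(r+\ell)K_{t+r}(Q).
\]
Take the supremum over $g$ and use \eqref{eq:dv}.
\end{proof}

For $Q=\lambda\in\J$, the average in the lemma is $\lambda$ itself. So
\[
K_r(\lambda)\le\alpha(r+\ell)\liminf_{t\to\infty}\frac{K_t(\lambda)}t+c.
\]
Divide by $r$, let $r\to\infty$, and then let $\alpha\downarrow1$. This proves that $h(\lambda\,\|\,\mu\otimes\nu)$ exists. We abbreviate it to $h(\lambda)$.

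\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $f\in C_b(\cX\times\cY)$. For almost every $y$, there is $\lambda\in\J$ such that
\[
\limsup_{t\to\infty}\frac{\Lambda_t(y)}t\le\int f\,d\lambda-h(\lambda).
\]
\end{proposition}

\begin{proof}
We may assume that the maps $\Psi^s$ are continuous. In discrete time, this is arranged by the Borel embedding $y\mapsto(\Psi^ny)_{n\ge0}$ of $\cY$ in $\cY^\N$. It turns $\Psi$ into the shift and $f$ into $f(x,y_0)$, and it preserves $\J$ and $h$.

Fix $y$ such that $t^{-1}\int_0^t\delta_{\Psi^sy}\,ds\to\nu$ weakly, as almost every $y$ does by (A2). Define probability measures
\[
Q_t=e^{f^t-\Lambda_t(y)}\,(\mu\otimes\delta_y),\qquad\lambda_t=\frac1t\int_0^tT^s_*Q_t\,ds.
\]
Then $K_{t+r}(Q_t)\le K(Q_t\,\|\,\mu\otimes\delta_y)=t\int f\,d\lambda_t-\Lambda_t(y)$. By Lemma \ref{lem:entropy},
\begin{equation}\label{eq:key}
K_r(\lambda_t)\le\alpha(r+\ell)\Big(\int f\,d\lambda_t-\frac{\Lambda_t(y)}t\Big)+c.
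\end{equation}

The expression in parentheses is at most $2\|f\|$. So, for each $r$, the $\cX$-marginals of the $\lambda_t$ have bounded entropy relative to $\mu$ on $\F_{[0,r]}$. By (A3), their restrictions to each bounded time interval are tight, and therefore they are tight on $\cX$. The $\cY$-marginals converge to $\nu$. We can thus choose $t_j\to\infty$ along which $\Lambda_t(y)/t$ tends to its upper limit $\bar p$ and $\lambda_t$ converges weakly to some $\lambda$.

The total variation norm of $T^s_*\lambda_t-\lambda_t$ is at most $2s/t$, so $\lambda\in\J$. By lower semicontinuity, \eqref{eq:key} gives
\[
K_r(\lambda)\le\alpha(r+\ell)\Big(\int f\,d\lambda-\bar p\Big)+c.
\]
Divide by $r$, let $r\to\infty$, and then let $\alpha\downarrow1$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:var}]
In view of Proposition \ref{prop:upper}, it remains to show that for almost every $y$,
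\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\frac{\Lambda_t(y)}t\ge\int f\,d\lambda-h(\lambda)\qquad\text{for all }\lambda\in\J.
\end{equation}
If $f$ is $\tF_r$-measurable, then $f^t-\Lambda_t$ is $(t+r)$-admissible. By \eqref{eq:dv},
\[
t\int f\,d\lambda-\int\Lambda_t\,d\nu\le K_{t+r}(\lambda).
\]
Dividing by $t$ and using Proposition \ref{prop:pressure}, we get $p(f)\ge\int f\,d\lambda-h(\lambda)$, and hence \eqref{eq:lower}.

For general $f\in C_b(\cX\times\cY)$, take compatible metrics $d_\cS,d_\cY$ and put
\[
f_m(x,y)=\inf_{x',y'}\Big\{f(x',y')+m\sup_{s\le m}d_\cS(x_s,x'_s)+m\,d_\cY(y,y')\Big\}.
\]
These functions are continuous and local, and $-\|f\|\le f_m\le f$. They converge pointwise to $f$, since approximate minimizers $(x',y')$ tend to $(x,y)$. For almost every $y$, the left side of \eqref{eq:lower} is at least $p(f_m)\ge\int f_m\,d\lambda-h(\lambda)$ for all $m$ and $\lambda$. Let $m\to\infty$.
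\end{proof}

\subsection{Exponentially continuous families}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Fix $\theta$, and put $f=-L_\theta$ and $M=\|f\|$. Let $\Lambda_t^{\theta'}(y)=\log\int e^{f^t(x,y)}\,d\mu_{\theta'}(x)$. If $\theta_t\to\theta$, then Assumption \ref{ass:loss} gives
\[
|\log\Z_t^{\theta_t}(y)-\Lambda_t^{\theta_t}(y)|\le t\,\omega(d_\Theta(\theta_t,\theta))=o(t).
\]
By Theorem \ref{thm:var} for $\mu_\theta$, it is therefore enough to prove that $\|\Lambda_t^{\theta_t}-\Lambda_t^\theta\|=o(t)$.

Fix $s>0$. Since the shift is jointly continuous,
\[
\sup_y|f^s(x,y)-f^s(x',y)|\le s\sup_{u\le s}\omega\big(d_\cX(\Phi^ux,\Phi^ux')\big)\longrightarrow0\quad\text{as }x'\to x.
\]
So the functions $e^{f^s(\cdot,y)}$, $y\in\cY$, are equicontinuous, with values in $[e^{-sM},e^{sM}]$. By (A4), $\|\Lambda_s^{\theta_t}-\Lambda_s^\theta\|\to0$. Cut $[0,t]$ into blocks of length $s$ and one shorter remainder. Lemma \ref{lem:blocks}, applied to both $\mu_{\theta_t}$ and $\mu_\theta$, gives
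\[
\limsup_{t\to\infty}\frac1t\|\Lambda_t^{\theta_t}-\Lambda_t^\theta\|\le\frac{2C}s+4(\alpha-1)M.
\]
Let $s\to\infty$, and then let $\alpha\downarrow1$.
\end{proof}

\subsection{Concrete example: diffusions with bounded log-Sobolev constants}

\begin{proposition}\label{prop:markov}
Let $\mu$ be the law of a stationary reversible diffusion $X$ that satisfies a log-Sobolev inequality with constant $C_{LS}$. Then \textup{(H)} and \textup{(R)} hold with $c=0$ and with $\ell$ depending only on $\alpha$ and $C_{LS}$.
\end{proposition}

\begin{proof}
Let $a=\alpha^{\pm1}$, $q=(1+a)/2$ and $1/p=1/q-1/a$. Choose $\ell$ with $e^{2\ell/C_{LS}}\ge(p-1)/(q-1)$ for both values of $a$. Let $g_1,\dots,g_n$ be bounded and $\ell$-separated, with intervals $[s_k,s'_k]$ in increasing order. Put $F_k=e^{g_k/a}$ and
\[
u_k(z)=\E[F_k\cdots F_n\mid X_{s_k}=z],\qquad u_{n+1}=1.
\]
Let $(P_\tau)$ be the transition semigroup. By the Markov property,
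\[
u_k(X_{s_k})=\E\big[F_k\,(P_{\tau_k}u_{k+1})(X_{s'_k})\mid X_{s_k}\big],
\]
where $\tau_k=s_{k+1}-s'_k\ge\ell$ for $k<n$, and $\tau_n=\ell$.

If $a=\alpha$, then $1<q<p$. Conditional Jensen, H\"older's inequality and (A5) give
\[
\|u_k\|_q\le\|F_k\|_a\,\|P_{\tau_k}u_{k+1}\|_p\le\|F_k\|_a\,\|u_{k+1}\|_q.
\]
Hence $\E\prod_kF_k\le\|u_1\|_q\le\prod_k\|F_k\|_a$, which is (H). If $a=1/\alpha$, then $p<0<a<q<1$. Each of these inequalities is then reversed, and we obtain (R).
\end{proof}

Theorem \ref{thm:cont} thus gives posterior consistency for every weakly continuous family of such diffusions with bounded log-Sobolev constants. This includes the overdamped Langevin families of \cite[Section 5.8]{SM}.

\section{Example: Gibbs processes}\label{sec:gibbs}

Let $\T=\N$ and let $\cS$ be finite. An invariant measure $\mu$ is Gibbs with constant $N$ if, for some potential $\phi$ and some $\mathcal P\in\R$, its cylinders satisfy
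\[
N^{-1}\le\mu[x_0\cdots x_{t-1}]\;e^{\mathcal Pt-\phi^t(x)}\le N\qquad(x\in\cX,\ t\ge1).
\]

\begin{proposition}
Such a measure satisfies \textup{(H)} and \textup{(R)} with $\ell=1$ and $c=3\log N$.
\end{proposition}

\begin{proof}
For words $v,w$, apply the Gibbs property to a point $x\in[vw]$ and to $\Phi^{|v|}x$. This gives $N^{-3}\le\mu[vw]/(\mu[v]\mu[w])\le N^3$. By induction, $|\Lambda(\sum_kg_k)-\sum_k\Lambda(g_k)|\le cn$ for $1$-separated $g_1,\dots,g_n$. Both conditions follow, since $a\mapsto a^{-1}\Lambda(aG)$ is nondecreasing on $(0,\infty)$.
\end{proof}

If the potentials $\phi_\theta$ vary continuously in a H\"older norm, their Gibbs measures are weakly continuous and have a common constant $N$; see \cite[Section 1.2]{MMN}. So Theorem \ref{thm:cont} also gives the consistency result of \cite[Section 6]{SM}.

\section{Discussion}\label{sec:discussion}

The proofs separate three roles. Ergodicity and compactness make the convergence uniform in the parameter. Condition (H) identifies the limit for a single model. Condition (R) is used only to compare nearby models. The large deviation bounds for empirical processes and the pointwise convergence of fibre entropies, which are intermediate steps in \cite{SM}, are neither used nor reproved.

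Example \ref{ex:regular} shows that comparing nearby models takes more than a uniform bound on the exponent in (H-1) at one fixed separation. We have not verified (R) for the underdamped Langevin and delay equations whose treatment is sketched in \cite{SM}.

\appendix

\section{Background material}\label{app:background}

\begin{enumerate}
\item[(A1)] \emph{Projection theorem.} The projection of a Borel subset of a product of Polish spaces is universally measurable. Hence so is the supremum or infimum of a Borel function over a Borel range of some of its variables.

\item[(A2)] \emph{Ergodic theorems.} If $u:\cY\to[-\infty,\infty]$ is $\nu$-measurable and $u\circ\Psi^s\le u$ for all $s$, then $u$ is almost everywhere constant. Indeed, the two sides have the same law, so they agree almost everywhere, and $\nu$ is ergodic. By Birkhoff's theorem, $t^{-1}\int_0^t\delta_{\Psi^sy}\,ds\to\nu$ weakly for almost every $y$. By Kingman's theorem \cite{Ki}, if $S_m\in L^1(\nu)$ and $S_{m+m'}\le S_m+S_{m'}\circ\Psi^m$, then $S_m/m$ converges almost everywhere. This does not require $\Psi^1$ to be ergodic.

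\item[(A3)] \emph{Relative entropy} \cite[Lemma 1.4.3]{DE}. For probability measures on a Polish space,
\[
K(\eta\,\|\,\rho)=\sup_g\Big\{\int g\,d\eta-\log\int e^g\,d\rho\Big\},
\]
where $g$ ranges over either the bounded Borel or the bounded continuous functions. The sublevel sets of $K(\cdot\,\|\,\rho)$ are weakly compact, and hence tight.

\item[(A4)] \emph{Uniformity in weak convergence} \cite{RR}. If $\eta_n\to\eta$ weakly on a Polish space, then $\int g\,d\eta_n\to\int g\,d\eta$ uniformly over any uniformly bounded family of functions that is equicontinuous at every point.

\item[(A5)] \emph{Hypercontractivity and its reverse} \cite{Gr,Ba}; see also \cite{BGL}. Let $(P_\tau)$ be a diffusion semigroup with reversible probability measure $m$ and carr\'e du champ $\Gamma$. Suppose that $K(\rho m\,\|\,m)\le\frac12C_{LS}\int\Gamma(\rho)/\rho\,dm$ for all probability densities $\rho$. Write $\|u\|_p=(\int u^p\,dm)^{1/p}$ for $p\ne0$. If $u$ is bounded, $\inf u>0$ and $e^{2\tau/C_{LS}}\ge(p-1)/(q-1)$, then
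\[
\|P_\tau u\|_p\le\|u\|_q\quad(1<q<p),\qquad\|P_\tau u\|_p\ge\|u\|_q\quad(p<q<1).
\]

\item[(A6)] \emph{Finner's inequality} \cite{Fi}. Let $F_1,\dots,F_n\ge0$ be functions of finitely many independent random elements, each of which enters at most two of the $F_k$. Then $\E\prod_kF_k\le\prod_k\|F_k\|_2$.
\end{enumerate}

\section{Two counterexamples}\label{app:counter}

In \cite[Appendix B.2]{SM}, the finite cover of $\Theta$ depends on $y$, and $y$ is then required to avoid null sets that depend on the cover. The first example shows that this cannot be repaired for arbitrary losses.

\begin{example}[Theorem \ref{thm:main} can fail if neither (a) nor (b) holds]\label{ex:null}
Let $\T=\N$ and $\Theta=[0,1]$. Let $\cY=[0,1]^\N$ carry the shift and the product Lebesgue measure. Let every $\mu_\theta$ be the law of $X_t=(N,\xi_t)$, where the $\xi_t$ are independent standard Gaussians and $N$ is an independent positive integer with $\mathbb P(N=n)\propto n^{-2}e^{-n^2}$. Reading $N$ from the initial coordinate, define
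\[
w_n(u)=(1-n|u|)^+,\qquad g_\theta=w_N(\theta-y_0)\,\xi_N-N\xi_0,\qquad L_\theta=g_\theta-g_\theta\circ T^1.
\]
This loss is continuous. With $b_j=w_N(\theta-y_j)\in[0,1]$, we have
\[
-L_\theta^t=b_t\xi_{N+t}-N\xi_t-b_0\xi_N+N\xi_0.
\]
For $t\ge1$ and given $N=n$, this is a centered Gaussian with variance $2n^2+b_0^2+b_t^2+2nb_0\mathbf 1_{\{n=t\}}$. Hence $\Z_t^\theta(y)$ lies between two absolute positive multiples of
\[
1+t^{-2}\exp\big(t\,w_t(\theta-y_0)\big).
\]
If $y_0\ne\theta$ and $\theta_t\to\theta$, then $w_t(\theta_t-y_0)=0$ for large $t$. So the family is exponentially continuous with $V=0$. Now let $\pi$ be Lebesgue measure. Integrating over $|\theta-y_0|\le1/(2t)$ gives $\liminf_t t^{-1}\log\Z_t^\pi(y)\ge1/2$ for every $y$.
\end{example}

A family of hypermixing processes is called \emph{regular} in \cite{SM} if it is weakly continuous and, along each convergent family of parameters, the exponents $\alpha(\ell_0)$ in (H-1) are bounded for some $\ell_0$. Proposition 5.13 there asserts that regular families are exponentially continuous under Assumption \ref{ass:loss}. Its proof uses a coupling that is both independent and almost surely convergent, which Skorokhod's theorem does not provide.

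\begin{example}[A regular family with an inconsistent posterior]\label{ex:regular}
Let $\T=[0,\infty)$, let $\cY$ be a point, and let $\Theta=\{0\}\cup\{1/n:n\ge1\}$. For a Brownian motion $W$, put $\xi_t=W_{t+1}-W_t$. Let $\mu_{1/n}$ be the law of $(\xi_t,\xi_{t+n})_{t\ge0}$. Let $\mu_0$ be the law of $(\xi,\xi')$, where $\xi'$ is an independent copy of $\xi$.

These two laws agree on $\F_{[0,n-1]}$, so the family is weakly continuous. Each process has a finite range of dependence and is therefore hypermixing. Under $\mu_{1/n}$, an $\F_{I_k}$-measurable function depends only on the increments of $W$ in $J_k=I_k+[0,1]$ and in $J_k+n$. If the $I_k$ are at mutual distance at least $1$, the $J_k$ have disjoint interiors. Cut the time axis at the endpoints of all the $J_k$ and $J_k+n$. The increments on each piece enter at most two of the functions. By (A6), the inequality in (H-1) holds with exponent $2$ for all $\ell\ge1$ and all $n$. The family is thus regular.

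Take $L(x)=\sin x_0^{(2)}-\sin x_0^{(1)}$, which satisfies Assumption \ref{ass:loss} for the usual metric on $\cX$. Under $\mu_{1/n}$, the integral telescopes and $|L^t|\le2n$. So $V(1/n)=0$. Let $\lambda$ be the law of $(\xi+a,\xi')$, obtained by giving $W$ the drift $a$. By the Cameron--Martin formula, its entropy rate relative to $\mu_0$ is at most $a^2/2$. Theorem \ref{thm:var} gives
\[
V(0)\le a^2/2-e^{-1/2}\sin a<0\qquad\text{for small }a>0.
\]
Since $V$ is discontinuous, the family is not exponentially continuous, by Theorem \ref{thm:main}.

Finally, let $\pi_0$ be proportional to $\sum_{n\ge1}e^{-3n}\delta_{1/n}$. This prior has full support, and $\Z_t^{\pi_0}$ is bounded in $t$, while $\Z_t^1\ge e^{-2}$. The posterior mass of the isolated point $1$ therefore stays bounded away from zero, although $0$ is the only minimizer of $V$.
\end{example}

\end{document}
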